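# Polynomial-Time Limits of Markov Learning under Nested CVaR Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling under a nested CVaR constraint attains $\widetilde O(\sqrt K)$ reward shortfall and bounded signed risk debt when it has an exact constrained-planning oracle. Signed criteria let episodes compensate for one another, which makes the known NP-hard planning instances trivial. We ask what can be achieved without the oracle. Let $\alpha$ be the tail mass, $H\ge3$ the horizon, and $\sigma$ the feasibility gap divided by the budget. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner that executes Markov policies can guarantee more than the fraction

$$\frac{\sigma}{\alpha^{-(H-2)}-1+\sigma}$$

of the optimal Markov reward, even when the model is known. One linear program per episode attains $\sigma/(\alpha^{-(H-2)}-\alpha+\sigma)$ with unknown transitions and preserves both statistical bounds. The two fractions differ by a factor of at most $1+\min\{\alpha^{H-2},1/(H-2)\}$, and the upper one is exact in the rare-failure limit. We also show that exact planning is $\exists\mathbb R$-complete at horizon three and lies in NP at horizon two, which settles the open complexity of the oracle.

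## 1 Introduction

How much reward can an efficient learner collect under a nested CVaR constraint if it executes Markov policies and must meet the constraint only on average over episodes?

The question comes from [1], which extends bounded-violation posterior sampling [11] to nested CVaR. That learner calls an exact planner over randomized Markov policies, and [1] shows by a Subset-Sum reduction that such planning is NP-hard. This hardness does not reach the learning problem. In those instances reward equals cost, so no policy with risk at most $\tau$ earns more than $\tau$. A learner can take every item in a $\tau$-fraction of the episodes and nothing in the others. Its expected risk debt is zero and its expected shortfall is nonpositive.

Since signed criteria convexify the problem across episodes, one might expect the oracle to be removable in general. We show that removing it costs a reward factor exponential in the horizon, and we compute that factor.

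Our contributions are:

- We replace the nested constraint by an additive one in which only the last-stage cost is modified. The resulting linear program gives a learner with bounded signed debt that collects a fraction $\sigma/(\alpha^{-(H-2)}-\alpha+\sigma)$ of the optimum, even of the history-dependent optimum (Theorem 4.2).
- For all fixed rational $\alpha\in(0,1)$ and $\sigma\in(0,1]$ and every $H\ge3$, exceeding $\sigma/(\alpha^{-(H-2)}-1+\sigma)$ is NP-hard. This remains true with a small constant violation per episode (Theorem 6.1). For $\alpha=0.1$, $H=6$ and $\sigma=1$, the best achievable fraction lies between $1/10000.9$ and $1/10000$.
- When a zero-risk policy exists, demanding one exactly feasible policy costs asymptotically one more factor of $\alpha$ (Proposition 7.1).
- Exact planning is $\exists\mathbb R$-complete with three stages and two actions (Theorem 7.2). This answers the question left open in [1, Section 6].

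**Relation to prior work.** The closest work is [1], which proves weak NP-hardness and membership in $\exists\mathbb R$ but gives no approximation ratio. We reuse its risk bank and simulation lemmas. Unconstrained nested risk is minimized by Markov dynamic programming [17]. Constraints are usually handled by adding a budget to the state [7]. Approximation schemes of this kind exist for several constraint types [14], but they return history-dependent policies. Ahmadi et al. [3] synthesize Markov policies under dynamic risk constraints by difference-of-convex programming, without a worst-case ratio.

Restricting the policy class is a familiar source of hardness. Examples include deterministic policies in constrained MDPs [8] and memoryless policies under partial observation [13, 18]. The reduction in [18] starts from independent set, as ours does. Reachability in parametric MDPs is $\exists\mathbb R$-complete [10]. Here the state is fully observed, randomization is free, and there is one constraint, so at $\alpha=1$ the problem is a linear program [5].

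Comparisons between nested and static risk appear in [9, 15], and the density bound in Lemma 5.2 is the standard one behind them. Lemma 5.1 combines a comparison of expectiles with CVaR (see [12]) and the consistency of shortfall risk over time [19]. What we add is a surrogate for which these two estimates lose only the factor that hardness forces. We know of no earlier approximation threshold for this constrained problem.

## 2 Problem formulation and performance criteria

We use the model of [1]. States and actions are finite, and an episode runs through stages $1,\dots,H$ from a fixed state $s_1$. Rewards $r_h(s,a)$ and costs $c_h(s,a)$ are known and lie in $[0,1]$. The transition kernel is $p$. For $\alpha\in(0,1)$,

$$\mathrm{CVaR}_\alpha(X)=\min_{z}\Big\{z+\tfrac1\alpha\mathbb E(X-z)_+\Big\}=\max_{0\le\xi\le1/\alpha,\ \mathbb E\xi=1}\mathbb E[\xi X];\tag{2.1}$$

see [16]. The nested risk of a policy is defined by $\rho_{H+1}=0$ and

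$$\rho_h=\mathrm{CVaR}_\alpha\big(c_h(S_h,A_h)+\rho_{h+1}\ \big|\ \text{history up to }S_h\big).$$

The action and the successor are both random inside each operator. Write $\rho^{\pi,p}=\rho_1$, and write $V^{\pi,p}$ for the expected total reward. We drop $p$ when it is fixed.

Given a budget $\tau$, let $\mathcal V$ be the largest reward of a randomized Markov policy with $\rho^\pi\le\tau$. Let $\mathcal V^+\ge\mathcal V$ be the same optimum over history-dependent policies. Let $g$ be the minimum Markov risk. A deterministic policy attaining $g$ is computable by backward recursion [1, Proposition 4.1]. We assume $g<\tau$ and put

$$\sigma:=\frac{\tau-g}{\tau},\qquad \kappa:=\alpha^{-(H-2)},\qquad \Gamma:=\frac{\sigma}{\kappa-1+\sigma}.\tag{2.2}$$

Let $\theta\in[0,1]$ be the least number such that $\min\{c_H(s,a),\tau\}\le\theta\,c_H(s,a)$ for all $(s,a)$. If last-stage costs are failure indicators and $\tau\le1$, then $\theta\le\tau$. We call $\theta\to0$ the rare-failure limit.

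**Lemma 2.1 (Elementary properties).** *Let $X$ take finitely many values.*

*(a) If $X\ge t$ and $\mathbb P(X>t)\le\alpha$, then $\mathrm{CVaR}_\alpha(X)=t+\mathbb E(X-t)/\alpha$.*

*(b) If $\mathbb P(B)=\alpha$, then $\mathrm{CVaR}_\alpha(X)\ge\mathbb E[X\mid B]$. If also $X\ge\tau$ on $B$ and $\mathrm{CVaR}_\alpha(X)\le\tau$, then $X\le\tau$ almost surely.*

*(c) CVaR is concave in the law of $X$. The minimum in (2.1) is attained at a value $z$ of $X$, and $z\le\mathrm{CVaR}_\alpha(X)$.*

*Proof.* For (a), put density $1/\alpha$ on $\{X>t\}$ and the remaining mass on $\{X=t\}$. For (b), use the density $\mathbf 1_B/\alpha$. The extra hypotheses then force $X=\tau$ on $B$, and moving a little density to an outcome above $\tau$ would give a value above $\tau$. For (c), the minimand is affine in the law, is at least $z$, and is convex and piecewise linear in $z$ with breakpoints at the values of $X$. □

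A learner executes a Markov policy $\pi_k$ in episode $k$, with $p$ drawn once from a prior. For $\gamma\in(0,1]$, its signed $\gamma$-shortfall and signed risk debt are

$$\mathrm{BR}^\gamma_r(K):=\mathbb E\sum_{k=1}^K\big[\gamma\mathcal V(p)-V^{\pi_k,p}\big],\qquad \mathrm{BR}_\rho(K):=\mathbb E\sum_{k=1}^K\big[\rho^{\pi_k,p}-\tau\big].$$

The case $\gamma=1$ gives the criteria of [1].

**Target guarantees.** We seek the largest $\gamma$ for which polynomial-time computation can keep both quantities sublinear. For a known rational model of encoding length $N$, a learner is *efficient* if it outputs the table of $\pi_k$ in time polynomial in $N$ and $k$.

## 3 An obstruction to Markov planning

A Markov policy must treat all arrivals at a state alike. The following model sends two streams of episodes into the same rewarding states, and nested CVaR heavily magnifies the cost of one stream. Keeping the streams apart requires an independent set.

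Fix $H\ge3$ and $\sigma\in(0,1]$, and put

$$b:=\alpha^{H-2},\qquad\omega:=1-b+b\sigma,\qquad\text{so that}\qquad\Gamma=b\sigma/\omega.$$

Let $G$ be a graph with $n$ vertices, a nonempty edge set $E$, and independence number $\mathrm{ind}(G)$. Choose an integer $1\le m\le n$ and a budget $\tau>0$ with $n\tau\le m/2$. Set $q:=\alpha\tau/m$, so $nq\le\alpha/2$. The model has two actions and the following states.

- **Spine states** $u_1=s_1,\dots,u_{H-2}$. From $u_h$ the process moves to $u_{h+1}$ with probability $\alpha$ and to $w_{h+1}$ otherwise. Here $u_{H-1}$ stands for a uniformly random edge state.
- **Bypass states** $w_2,\dots,w_{H-1}$. They form a deterministic path, and $w_{H-1}$ moves to each vertex state with probability $q$.
- **Edge states**, reached at stage $H-1$. Both actions cost $(1-\sigma)\tau$, and each names one endpoint. The process moves to every vertex state with probability $\sigma q$, and to the named endpoint with additional probability $\alpha/2$.
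- **Vertex states**, reached at stage $H$. The action *take* has reward and cost one. The action *skip* has reward and cost zero.

In all our constructions, unspecified rewards and costs are zero, and unassigned probability goes to an absorbing sink. The two actions coincide wherever no choice is described.

**Proposition 3.1 (Reward–risk inequality).** *This model has $g=(1-\sigma)\tau$ and $\theta=\tau$. If $\mathrm{ind}(G)\ge m$, then $\mathcal V\ge\alpha\tau\omega$. For every $G$ and every Markov policy $\pi$, feasible or not,*

$$V^\pi\le\alpha\Big(b+\frac{2\tau|E|}{m}\Big)(\rho^\pi-g)+\alpha\tau\,\frac{\mathrm{ind}(G)}{m}.\tag{3.1}$$

*Proof.* Let $x_v$ be the probability of take at $v$. The risk there is $y_v=\min\{x_v/\alpha,1\}\ge x_v$. Let $x_e$ and $y_e$ be the expected values of $x_v$ and $y_v$ at the endpoint named at edge $e$. Lemma 2.1(a) gives

$$\rho(w_{H-1})=\frac q\alpha\sum_vy_v,\qquad\rho(e)=(1-\sigma)\tau+\frac{y_e}2+\frac{\sigma q}\alpha\sum_vy_v.\tag{3.2}$$

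Applying Lemma 2.1(b) along the spine shows that $\rho^\pi$ is at least the average of $\rho(e)$ over the edges. Hence $g\ge(1-\sigma)\tau$, and always skipping attains this value.

Suppose $I$ is an independent set of size $m$. Take exactly on $I$, and at each edge name an endpoint outside $I$. All risks in (3.2) then equal $\tau$, so $\rho^\pi=\tau$. Edge states are reached with total probability $b$. The reward is therefore $mq(1-b+b\sigma)=\alpha\tau\omega$.

For a general policy, let $\bar x$ be the average of $x_e$ over the edges, and put

$$Y:=\frac{\bar x}2+\frac{\sigma q}\alpha\sum_vx_v\le\rho^\pi-g.$$

Its reward is

$$V^\pi=\alpha bY+(1-b)\,q\sum_vx_v.\tag{3.3}$$

Every vertex set has size at most $\mathrm{ind}(G)$ plus the number of edges inside it. Apply this to $\{v:x_v>t\}$ and integrate over $t\in[0,1]$ to obtain

$$\sum_vx_v\le\mathrm{ind}(G)+\sum_{uv\in E}\min\{x_u,x_v\}.\tag{3.4}$$

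The last sum is at most $|E|\bar x\le2|E|Y$. Substitution in (3.3) proves (3.1). □

**Corollary 3.2 (An unconditional limit).** *For every $\gamma>\Gamma$, there is a model with parameters $(\alpha,H,\sigma)$ in which every random Markov policy with $\mathbb E\rho^\pi\le\tau$ has $\mathbb EV^\pi<\gamma\mathcal V^+$.*

*Proof.* Use the complete graph with $m=n$ and $\tau=n^{-2}$. By (3.1), $\mathbb EV^\pi\le\alpha\tau(b\sigma+2/n)$. A history-dependent policy can take at every vertex except an endpoint it has just named. By Lemma 2.1(a) its risk is at most $\tau$, and its reward is at least $(1-1/n)\alpha\tau\omega$. Let $n$ be large. □

## 4 Posterior sampling with linear-programming exploitation

This section defines the replacement for the oracle and states its guarantees. Assume $H\ge2$, and define

$$\psi(x):=x+\frac{1-\alpha}\alpha(x-\tau)_+,\qquad C^\pi:=\mathbb E^\pi\Big[\sum_{h<H}c_h(S_h,A_h)+\psi\big(c_H(S_H,A_H)\big)\Big].$$

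Both $V^\pi$ and $C^\pi$ are linear in the state–action occupancies. Thus

$$\mathrm{LP}(t):=\max\{V^\pi:C^\pi\le t\}$$

is the usual linear program of a constrained MDP [5]. Its value over history-dependent policies is attained by a randomized Markov policy. Put

$$\kappa_\theta:=\min\Big\{\kappa+1-\alpha,\ \frac{\kappa}{1-(1-\alpha)\theta}\Big\},\qquad\lambda:=\frac\sigma{\kappa_\theta-1+\sigma}\in(0,1].\tag{4.1}$$

**Algorithm 1 (Exploitation lottery).** Given a strictly feasible model:

1. Compute a Markov optimizer $\pi^\circ$ of $\mathrm{LP}(\tau)$.
2. With probability $\lambda$, draw an action from $\pi^\circ_h(\cdot\mid s)$ independently for every $(h,s)$, and return the resulting deterministic policy.
3. Otherwise, return a deterministic minimum-risk policy.

**Proposition 4.1 (Known-model guarantee).** *The output of Algorithm 1 satisfies $\mathbb E\rho^\pi\le\tau$ and $\mathbb EV^\pi\ge\lambda\,\mathrm{LP}(\tau)\ge\lambda\mathcal V^+$.*

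For unknown transitions, assume that every kernel in the support of the prior is strictly feasible and that exact posterior draws $\widehat p_k$ are available. We use the following results [1, Lemmas 2.1, 5.5, 5.8 and 5.9].

- The gap $\Delta_*:=\tau-\sup_p g(p)$, with the supremum over the support, is positive.
- There is an explicit nondecreasing subadditive sequence $T_k=\widetilde O(\sqrt k)$ with $T_0=0$. It depends only on $\alpha$, $H$ and the numbers of states and actions. A finite constant $R_*$ satisfies $T_j-j\Delta_*\le R_*$ for all $j\ge0$.
- There are a constant $D$ and a sequence $U_K=\widetilde O(\sqrt K)$ with the following property. Whenever each Markov policy $\pi_k$ is a function of $\widehat p_k$, the history and earlier internal randomness,

$$\sum_{k\le K}\mathbb E\big[\rho^{\pi_k,p}-\rho^{\pi_k,\widehat p_k}\big]\le T_K+D,\qquad\sum_{k\le K}\mathbb E\big[V^{\pi_k,\widehat p_k}-V^{\pi_k,p}\big]\le U_K.\tag{4.2}$$

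**Algorithm 2 (The risk bank of [1] without the planning oracle).** Start with $\mathsf B_0=0$. In episode $k$, draw $\widehat p_k$ from the posterior.

1. If $\mathsf B_{k-1}<T_k$, *calibrate*: execute a minimum-risk policy for $\widehat p_k$ and set $\mathsf B_k=\mathsf B_{k-1}+\tau-g(\widehat p_k)$.
2. Otherwise, *exploit*: execute the output of Algorithm 1 on $\widehat p_k$ and set $\mathsf B_k=\mathsf B_{k-1}$.

Planning in an episode takes one backward recursion and at most one linear program. Ties are broken lexicographically, so all choices are measurable.

**Theorem 4.2 (Learning without the planning oracle).** *Let $\sigma_*=\Delta_*/\tau$ and*

$$\gamma=\frac{\sigma_*}{\kappa_\theta-1+\sigma_*}\ \ge\ \frac{\sigma_*}{\kappa-\alpha+\sigma_*}.$$

*Algorithm 2 needs neither $K$ nor $\Delta_*$, and for every $K$,*

$$\mathrm{BR}^\gamma_r(K)\le U_K+\frac{H(T_K+\tau)}{\Delta_*},\qquad\mathrm{BR}_\rho(K)\le D+R_*.$$

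*The first bound also holds with $\mathcal V^+$ in place of $\mathcal V$.*

The right-hand sides are those obtained in [1] with the exact oracle.

## 5 Analysis

The proof compares the surrogate with nested risk in both directions.

**Lemma 5.1 (The surrogate is a relaxation).** *If a history-dependent policy has $\rho^\pi\le\tau$, then $C^\pi\le\tau$.*

*Proof.* The slopes of $\psi$ lie in $[1,1/\alpha]$. For the minimizer $z\le\mathrm{CVaR}_\alpha(X)$ of Lemma 2.1(c),

$$\mathbb E\psi(X)\le\psi(z)+\tfrac1\alpha\mathbb E(X-z)_+=\psi(z)+\mathrm{CVaR}_\alpha(X)-z\le\psi\big(\mathrm{CVaR}_\alpha(X)\big).$$

Put $X_h:=\sum_{j<h}c_j+\rho_h$. Then $X_h$ is the conditional CVaR of $X_{h+1}$, so $\psi(X_h)$ is a supermartingale. Consequently,

$$\mathbb E\psi\Big(\sum_{h\le H}c_h\Big)\le\psi(\rho^\pi)\le\tau.$$

Since $\psi$ has slope at least one, $\psi(\sum_hc_h)\ge\sum_{h<H}c_h+\psi(c_H)$. □

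**Lemma 5.2 (The surrogate controls risk).** *Every deterministic Markov policy satisfies*

$$\rho^\pi\le\kappa\,C^\pi+(1-\alpha)\min\{\tau,\theta\rho^\pi\}.\tag{5.1}$$

*Every randomized Markov policy satisfies*

$$\rho^\pi\le C^\pi/\mu,\qquad\mu:=\big(1-(1-\alpha)\theta\big)\alpha^{H-1}.\tag{5.2}$$

*Proof.* At each $(h,s)$, choose a maximizing density in (2.1) for $c_h+\rho_{h+1}$. These densities define a path law $Q$, and backward induction gives $\rho^\pi=\mathbb E_Q\sum_hc_h$.

Under $Q$, the law of $(S_h,A_h)$ is at most $\alpha^{-h}$ times its nominal law. For a deterministic policy the factor improves to $\alpha^{-(h-1)}$, because $A_h$ is a function of $S_h$. We also have the identity

$$c=\alpha\,\psi(c)+(1-\alpha)\min\{c,\tau\}.\tag{5.3}$$

In the deterministic case, each stage $h<H$ contributes at most $\kappa\,\mathbb Ec_h$. By (5.3), the last stage contributes at most

$$\alpha\cdot\alpha^{-(H-1)}\,\mathbb E\psi(c_H)+(1-\alpha)\,\mathbb E_Q\min\{c_H,\tau\}.$$

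The first coefficient is $\kappa$. The last expectation is at most $\tau$, and it is also at most $\theta\,\mathbb E_Qc_H\le\theta\rho^\pi$. This proves (5.1).

For (5.2), identity (5.3) gives $(1-(1-\alpha)\theta)c_H\le\alpha\psi(c_H)$, so $\alpha^{-H}c_H\le\psi(c_H)/\mu$. For $h<H$ we have $\alpha^{-h}\le1/\mu$. □

*Proof of Proposition 4.1.* Lemma 5.1 gives $\mathrm{LP}(\tau)\ge\mathcal V^+$. An episode visits each pair $(h,s)$ at most once, so drawing the actions in advance preserves the average occupancies of $\pi^\circ$. The policy drawn in step 2 therefore has mean reward $\mathrm{LP}(\tau)$ and mean surrogate cost at most $\tau$.

Averaging (5.1) separately with each term of the minimum bounds its mean risk by $\kappa_\theta\tau$. The output of the algorithm thus has mean risk at most

$$g+\lambda(\kappa_\theta\tau-g)=g+\lambda(\kappa_\theta-1+\sigma)\tau=\tau.$$

Rewards are nonnegative, so its mean reward is at least $\lambda\,\mathrm{LP}(\tau)$. □

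*Proof of Theorem 4.2.* Draw a fresh independent seed for Algorithm 1 just before each episode. This does not change the posterior, and (4.2) applies. The decision to calibrate does not depend on that seed.

Each deposit lies in $[\Delta_*,\tau]$. Let $j\le K$ be the last exploitation episode, with $j=0$ if there is none. Then

$$\mathsf B_K\ge T_j+(K-j)\Delta_*\ge T_j+T_{K-j}-R_*\ge T_K-R_*.$$

Deposits occur only below the target, so $\mathsf B_K\le T_K+\tau$. Hence at most $(T_K+\tau)/\Delta_*$ episodes calibrate.

In the sampled model, a calibration episode has debt equal to minus its deposit. An exploitation episode has nonpositive debt after averaging over its seed, by Proposition 4.1. Therefore (4.2) gives

$$\mathrm{BR}_\rho(K)\le T_K+D-\mathbb E\mathsf B_K\le D+R_*.$$

Let $f(p)\in[0,H]$ be the value of $\lambda\,\mathrm{LP}(\tau)$ for the kernel $p$. Since $\lambda$ is nondecreasing in $\sigma$, we have $f(p)\ge\gamma\mathcal V^+(p)$. Also $\mathbb Ef(p)=\mathbb Ef(\widehat p_k)$. The difference $f(\widehat p_k)-V^{\pi_k,\widehat p_k}$ is at most $H$ in calibration, and its average over the seed is nonpositive in exploitation. Summing and using (4.2) proves the reward bound. □

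## 6 Computational lower bounds

Corollary 3.2 limits performance against $\mathcal V^+$. We now show that efficient learners face the same limit against the Markov optimum $\mathcal V$.

We use the hardness of bounded-degree independent set [4]. For every $\eta\in(0,1)$ there is a $d$ such that, given a graph of maximum degree at most $d$ and an integer $m\ge1$, it is NP-hard to distinguish

$$\mathrm{ind}(G)\ge m\qquad\text{from}\qquad\mathrm{ind}(G)\le\eta m.\tag{6.1}$$

Since $\mathrm{ind}(G)\ge n/(d+1)$, we may assume that $n/(d+1)\le m\le n$ and that $G$ has an edge.

**Theorem 6.1 (Polynomial-time reward limit).** *Fix rational $\alpha\in(0,1)$ and $\sigma\in(0,1]$, an integer $H\ge3$, and numbers $\theta_0>0$ and $\gamma\in(\Gamma,1]$. Consider known rational two-action models with these values of $(\alpha,H,\sigma)$ and with $\theta\le\theta_0$. Unless $\mathrm{NP}=\mathrm{RP}$, the following hold.*

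*(a) There is a constant $\varepsilon>0$ such that no randomized polynomial-time algorithm returns, on every such model, a Markov policy with*

$$\mathbb E\rho^\pi\le\tau+\varepsilon\qquad\text{and}\qquad\mathbb EV^\pi\ge\gamma\mathcal V-\varepsilon.\tag{6.2}$$

*(b) For every $\nu>0$, no efficient learner keeps both $\mathrm{BR}^\gamma_r(K)$ and $\mathrm{BR}_\rho(K)$ below $\mathrm{poly}(N)K^{1-\nu}$ on all such models and for all $K$.*

*Proof.* Since $\gamma>\Gamma=b\sigma/\omega$, we can fix a rational $\eta$ with

$$0<\eta\le\min\{\theta_0,\ (\gamma\omega-b\sigma)/3\}.$$

Take $d$ from (6.1), and set $\tau:=\eta/(d+1)^2$ and $\varepsilon:=\alpha\tau\eta/4$. Then $n\tau\le m/2$ and $2\tau|E|/m\le\tau d(d+1)\le\eta$. Build the model of Section 3, which has $\theta=\tau\le\theta_0$. Define the score

$$Z(\pi):=V^\pi-\alpha(b+\eta)(\rho^\pi-g)-\alpha\tau\eta.$$

It is computable in polynomial time and is at most one.

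If $\mathrm{ind}(G)\le\eta m$, then (3.1) gives $Z(\pi)\le0$ for every Markov policy. If $\mathrm{ind}(G)\ge m$, then $\mathcal V\ge\alpha\tau\omega$, and (6.2) gives

$$\begin{aligned}\mathbb EZ(\pi)&\ge\gamma\alpha\tau\omega-\varepsilon-\alpha(b+\eta)(\sigma\tau+\varepsilon)-\alpha\tau\eta\\&\ge\alpha\tau(\gamma\omega-b\sigma-2\eta)-3\varepsilon\ \ge\ \varepsilon.\end{aligned}$$

In this case $Z(\pi)>0$ with probability at least $\varepsilon$. Repeating the algorithm a constant number of times and accepting on a positive score decides (6.1) with one-sided error. This proves (a).

For (b), choose $K$ polynomial in $N$ with $\mathrm{poly}(N)K^{-\nu}\le\varepsilon/2$. Simulate $K$ episodes and output one of the executed policies uniformly at random. Fair coins implement this in polynomial time up to total-variation error $\varepsilon/(2H)$. The output satisfies (6.2), contradicting (a). □

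**Remark 6.2 (Tightness).** By Proposition 4.1 and Theorem 6.1, the best polynomial-time fraction lies in $[\lambda,\Gamma]$ unless $\mathrm{NP}=\mathrm{RP}$. For all costs and all $\sigma$,

$$\frac\Gamma\lambda\le1+\frac{1-\alpha}{\kappa-1}=1+\Big(\sum_{j=1}^{H-2}\alpha^{-j}\Big)^{-1}\le1+\min\Big\{\alpha^{H-2},\frac1{H-2}\Big\}.$$

Moreover, (4.1) gives $\lambda\to\Gamma$ as $\theta\to0$, while the lower bound holds for every $\theta_0>0$. The rare-failure threshold is therefore exactly $\Gamma$.

## 7 Exactly feasible planning

The oracle of [1] returns one feasible policy, with no averaging across episodes. We first approximate this task and then classify it.

**Proposition 7.1 (One feasible policy).** *Let $g=0$ and $H\ge3$.*

*(a) One linear program yields a feasible Markov policy with reward at least $(1-(1-\alpha)\theta)\,\alpha^{H-1}\mathcal V^+\ge\alpha^H\mathcal V^+$.*

*(b) Fix $H$, a rational $\alpha$, $\theta_0>0$ and $\gamma>\alpha^{H-1}/(1-\alpha^{H-2})$. Finding a feasible Markov policy with reward at least $\gamma\mathcal V$ is NP-hard, even when $\theta\le\theta_0$.*

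When $\theta$ and $\alpha^{H-2}$ are small, both ratios are asymptotic to $\alpha^{H-1}$. The signed threshold at $g=0$ is $\Gamma=\alpha^{H-2}$. In this regime, cancellation across episodes is thus worth one factor of $1/\alpha$ in reward. The proof is in Appendix A.

The decision problem of [1, Definition 6.1] takes a rational model, a budget $\tau$ and a target $v$. It asks whether some Markov policy has $\rho^\pi\le\tau$ and $V^\pi\ge v$.

**Theorem 7.2 (Exact planning).** *For every fixed rational $\alpha\in(0,1)$, this problem is $\exists\mathbb R$-complete, even with $H=3$, two actions and a known zero-risk policy.*

Membership is [1, Proposition 6.2]. For hardness, a stage-two choice between a low-risk and a high-risk action computes a ratio of affine functions. An algebraic identity then encodes $xy=1$ through a sum of such ratios. Appendix B gives the reduction.

Three stages are needed in both hardness theorems, as Appendix C shows.

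**Proposition 7.3 (Two stages).** *For $H=2$, the decision problem is in NP. Moreover, (6.2) can be achieved with $\gamma=1$ in time polynomial in $N$ and $1/\varepsilon$.*

## 8 Limitations and conclusion

For general costs, the threshold is determined only up to the factor in Remark 6.2. Proposition 7.1 assumes a zero-risk policy and is tight only asymptotically. Theorem 4.2 still requires exact posterior draws, and its risk guarantee is a signed expectation that does not make each episode safe. The lower bounds are worst-case statements about learners that output Markov policies. They do not apply to a learner that carries a risk budget within an episode.

In the Markov protocol, the planning oracle cannot be removed from the full-reward guarantee unless $\mathrm{NP}=\mathrm{RP}$. In [1], the exponential dependence on the horizon appears in terms that vanish per episode as $K$ grows. For an efficient learner it also appears as a permanent factor in the reward, and one linear program nearly attains the best possible factor.

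## A Approximation by one feasible policy

*Proof of Proposition 7.1.* For (a), let $\pi$ optimize $\mathrm{LP}(\mu\tau)$. It is feasible by (5.2). A zero-risk policy has zero surrogate cost, so mixing occupancies gives $\mathrm{LP}(\mu\tau)\ge\mu\,\mathrm{LP}(\tau)\ge\mu\mathcal V^+$.

For (b), take an instance of (6.1) with a small rational $\eta\le\min\{1/2,\theta_0\}$. Put $\tau:=\eta/n^2$ and $\zeta:=(1-\alpha)\eta/n$. Change the model of Section 3 in three ways.

- The spine ends in a single *guard* state in place of the edge states. The guard's action *pay* costs $\tau$ and leads to the sink. Its action *probe* is free and moves to each vertex with probability $\alpha/n$.
- At $s_1$, probability $\zeta$ is diverted from the bypass. It is split equally among separate deterministic paths, one for each edge, which reach the edge states at stage $H-1$.
- Edge states are free. They move to the named endpoint with probability $\alpha$ and to the sink otherwise.

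Probing and always skipping has risk zero. With $x$ and $y$ as in Section 3, edge $e$ has risk $y_e$, and probing has risk $\bar y:=\frac1n\sum_vy_v$.

Suppose $\mathrm{ind}(G)\ge m$. Use the independent-set policy of Proposition 3.1 and pay at the guard. Every state at stage $H-1$ has risk at most $\tau$, so the policy is feasible. Its reward is $(1-b-\zeta)\alpha\tau\ge(1-b-\eta)\alpha\tau$.

Now suppose $\mathrm{ind}(G)\le\eta m$, and let $\pi$ be feasible. There are two cases.

If $\bar y\le\tau$, then $\sum_vy_v\le n\tau\le\eta<1$, so $x_v=\alpha y_v$ for every $v$. The rewards collected through the guard, the edges and the bypass are at most $b\alpha^2\tau$, $\zeta\alpha n\tau$ and $qn\tau$, respectively. Their sum is at most $\alpha\tau(\alpha b+2\eta)$.

If $\bar y>\tau$, let $t$ be the probability of probing. By concavity, the guard has risk at least $(1-t)\tau+t\bar y$. By Lemma 2.1(b), so does every spine state, and feasibility forces $t=0$. The second part of Lemma 2.1(b), applied at $s_1$, then gives $y_e\le\tau$ for every edge. The edges therefore contribute reward at most $\eta\alpha\tau$. Also, (3.4) gives

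$$\sum_vx_v\le\eta m+|E|\tau\le2\eta m,$$

so the bypass contributes at most $2\eta\alpha\tau$.

In both cases $V^\pi\le\alpha\tau(\alpha b+3\eta)$. The ratio $(\alpha b+3\eta)/(1-b-\eta)$ is below $\gamma$ for small $\eta$, so a $\gamma$-approximation decides (6.1). □

## B Proof of the exact-planning result

We reduce from ETR-INV, which is $\exists\mathbb R$-complete [2, Theorem 7 of the arXiv version]. It asks whether a system of equations of the forms $x=1$, $x+x'=x''$ and $xx'=1$ has a solution in $[1/2,2]^n$. We may assume that at least one equation is an inversion.

**Lemma B.1 (Inversion from affine ratios).** *For $t>0$, put $P_t:=1+x/t$ and $Q_t:=1+tx'$. The function*

$$F(x,x'):=(P_5+Q_5-P_1-Q_1)+\frac{P_1}{Q_1}+\frac{Q_1}{P_1}-\frac{P_5}{Q_5}-\frac{Q_5}{P_5}$$

*is nonnegative on $[1/2,2]^2$ and vanishes there exactly when $xx'=1$.*

*Proof.* Since $xx'-1=P_tQ_t-P_t-Q_t$, expansion gives

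$$\frac{(xx'-1)^2}{P_tQ_t}=xx'+1-P_t-Q_t+\frac{P_t}{Q_t}+\frac{Q_t}{P_t}.$$

Subtracting the case $t=5$ from the case $t=1$ cancels the product $xx'$ and yields

$$F=(xx'-1)^2\Big(\frac1{P_1Q_1}-\frac1{P_5Q_5}\Big).$$

The last factor is positive because $P_5Q_5-P_1Q_1=4x'-4x/5\ge2/5$. □

*Proof of Theorem 7.2.* We first put the system in a normal form, then build the model, and then verify both directions.

*Normal form.* Substitute $x_i=\frac12+\frac32y_i$ with $y\in[0,1]^n$. Write the linear equations as $e_l(y)=0$, scaled so that $|e_l|\le1$ on the cube.

The sum of $-F$ over the inversion equations is a sum of $J$ terms $P/Q$, with $P,Q$ affine and $Q>0$ on the cube. Choose an integer $M$ larger than every $|P/Q|$ there. With $f=MQ+P$ and $f'=MQ-P$,

$$\frac f{f+f'}=\frac12+\frac{P}{2MQ}.$$

After rescaling each pair, we obtain affine functions with $\delta\le f_j,f_j'\le1$ on the cube, for a rational $\delta>0$. Both $M$ and $\delta$ are absolute constants. By Lemma B.1,

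$$\Phi(y):=\sum_{j=1}^J\frac{f_j(y)}{f_j(y)+f_j'(y)}\le\frac J2,$$

with equality exactly when all inversion equations hold.

Every affine function $f\ge0$ on the cube can be written as $\sum_i\big(w_iy_i+\bar w_i(1-y_i)\big)$ with nonnegative weights. To see this, use the positive and negative parts of its coefficients, and add $\min f$ to both $w_1$ and $\bar w_1$. Define the *form*

$$f^\sharp(y,\bar y):=\sum_i(w_iy_i+\bar w_i\bar y_i).$$

We use the forms $y_i+\bar y_i$, $(1+e_l)^\sharp$, $(1-f_j)^\sharp$ and $(1+f_j')^\sharp$. Let $W\ge2$ bound the total weight of each, and put

$$\tau:=\frac1{2W},\qquad\beta:=\frac{\alpha^3\tau}2,\qquad\vartheta:=\frac\delta{2WJ}.$$

*The model.* Stage three has states $i$ and $\bar\imath$ for each variable. At each of them, take has cost one and reward $\alpha/2$, and skip has neither. Given a policy, let $y_i$ and $\bar y_i$ be twice the risks of these states.

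A stage-two action *with form* $f^\sharp$ moves to $i$ with probability $2\alpha\tau w_i$ and to $\bar\imath$ with probability $2\alpha\tau\bar w_i$. These probabilities sum to at most $\alpha$. Stage two has the following *test* states:

- a pair test with form $y_i+\bar y_i$, for each $i$;
- a linear test with form $(1+e_l)^\sharp$, for each $l$;
- a ratio test for each $j$, with a low action of form $(1-f_j)^\sharp$ and a high action of form $(1+f_j')^\sharp$. The high action has reward $\beta\vartheta$, and $\pi_j$ denotes its probability.

Let $I$ be the number of tests. Stage two also has an *anchor*, where take has cost $\tau$ and reward one, and skip has neither. The initial state moves to the anchor with probability $\alpha$ and to each test with probability $(1-\alpha)/I$. Always skipping has risk zero.

Let $L_u$ be the value of the form at test $u$, averaged over the action. By Lemma 2.1(a), the risk of $u$ is $\tau L_u$. If all $y_i,\bar y_i\le1$, the stage-three take probabilities are $\alpha y_i/2$ and $\alpha\bar y_i/2$. The expected stage-three reward after $u$ is then $\beta L_u$. Writing $x_0$ for the take probability at the anchor,

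$$V^\pi=\alpha x_0+\frac{(1-\alpha)\beta}I\Big[\sum_uL_u+\vartheta\sum_j\pi_j\Big].\tag{B.1}$$

The target is

$$v:=\alpha+\frac{(1-\alpha)\beta}I\Big[I+\frac{\vartheta J}2\Big].$$

All data are rational and of polynomial size.

*From a solution to a policy.* Given a solution $y$, choose the stage-three probabilities that realize $y$ and $\bar y=1-y$. Set $x_0=1$ and $\pi_j=f_j/(f_j+f_j')$. Every $L_u$ equals one, so every stage-two state has risk $\tau$ and $\rho^\pi=\tau$. By (B.1), $V^\pi=v$.

*From a policy to a solution.* Suppose $\rho^\pi\le\tau$ and $V^\pi\ge v$. A trajectory through a test earns at most $\beta\vartheta+\alpha/2\le\alpha$. If $x_0<\alpha$, then $V^\pi<\alpha^2+(1-\alpha)\alpha<v$. Hence $x_0\ge\alpha$, and the anchor has risk $\tau$.

Lemma 2.1(b) now gives $L_u\le1$ for every test. In particular $y_i+\bar y_i\le1$, so (B.1) applies. Put $s:=\sum_i(1-y_i-\bar y_i)\ge0$. Every form satisfies $f^\sharp(y,\bar y)\ge f(y)-Ws$, so ratio test $j$ gives

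$$1\ge1-f_j+\pi_j(f_j+f_j')-Ws,\qquad\text{and hence}\qquad\pi_j\le\frac{f_j}{f_j+f_j'}+\frac{Ws}\delta.$$

The pair tests contribute $n-s$ to $\sum_uL_u$, and $\vartheta JW/\delta=1/2$. The bracket in (B.1) is therefore at most

$$I-\frac s2-\sum_{\text{linear tests }u}(1-L_u)+\vartheta\,\Phi(y).$$

Reaching the target forces $s=0$, $L_u=1$ at every linear test, and $\Phi(y)=J/2$. The first two conditions give $e_l(y)=0$ for all $l$. The third gives the inversion equations. □

## C The two-stage case

*Proof of Proposition 7.3.* Consider a feasible policy that meets the target. Fix its stage-two rows and its optimal initial threshold $z$ in (2.1). Optimizing the initial row is then a linear program over a simplex with one further constraint. The row can therefore be supported on two actions, with weights $t$ and $1-t$.

Guess these actions, and for each state guess a threshold $z_s$ among its stage-two costs. Replace $\rho_2(s)$ by

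$$z_s+\frac1\alpha\sum_a\pi_2(a\mid s)\big(c_2(s,a)-z_s\big)_+.$$

This is always an upper bound, and it is exact for the right guess. Introduce epigraph variables for the positive parts at stage one. The two requirements become linear inequalities in $\pi_2$, $z$ and these variables, with coefficients affine in $t$. All variables can be confined to $[0,2]$.

If this polytope is nonempty for some $t$, it has a vertex, whose basis we also guess. By Cramer's rule, nonsingularity and feasibility of that basis are sign conditions on polynomials in the single variable $t$. These polynomials have polynomial degree and bit size, so satisfiability on $[0,1]$ is decidable in polynomial time [6]. This proves membership in NP.

For the second claim, start from an optimal policy and draw its initial action before the episode. This preserves the mean reward and, by concavity, does not increase the mean risk. Round each stage-two risk up to a multiple $t_s$ of $\varepsilon$, which adds at most $\varepsilon$ to the risk. Replace the row at $s$ by a most rewarding row of risk at most $t_s$. Such a row is found with one linear program for each candidate $z_s$.

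For an initial action $a$ and a grid point $z$, the risk is at most

$$c_1(s_1,a)+z+\frac1\alpha\sum_sp(s\mid s_1,a)(t_s-z)_+.$$

By Lemma 2.1(c), the best grid point makes this equal to the rounded risk. Both this bound and the reward are additive over $s$. Their means are therefore linear in the probabilities of $(a,z)$ and of $(a,z,t_s)$ for each $s$. Any consistent family of these probabilities is realized by drawing the $t_s$ independently given $(a,z)$.

Maximizing the mean reward subject to a mean bound of at most $\tau+\varepsilon$ is thus a linear program of size polynomial in $N$ and $1/\varepsilon$. The rounded optimal policy shows that its value is at least $\mathcal V$. □
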